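# Learning Smooth Generators in Wasserstein Distance: Exact Rates Free of the Ambient Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a distribution on $\mathbb R^D$ that is generated by applying a $\beta$-Hölder map to a uniform vector in $[0,1]^d$, with $d\ge3$ and $\beta>1$. The map may be degenerate and non-injective, so the support need not be a manifold. The best known upper bound for this model holds in the 1-Wasserstein distance, loses a power of $\log n$, and has constants that depend on $D$. We prove that the minimax $W_1$ risk has exact order $n^{-\beta/(2\beta+d-2)}$ for every $D\ge d$, with constants independent of $D$. For fixed $D$, the same rate is exact in $W_p$ for all $p<2d/(d-2)$, which includes $W_2$, and letting $D$ grow costs less than a factor $\sqrt{\log n}$. The exponent $2d/(d-2)$ is critical: beyond it, this rate is unattainable once $\beta$ is large. The proofs compare two generators that explain the same sample through a coupling of their latent variables. They also give a Wasserstein risk bound for any class of Lipschitz generators in terms of its metric entropy.

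## 1 Introduction

Many generative models produce a sample by passing a simple random vector through a smooth map. The dimension $d$ of that vector is usually far smaller than the dimension $D$ of the data. This paper asks how accurately such a distribution can be learned from $n$ observations when smoothness of the map is the only assumption.

The distribution may have atoms, folds and self-intersections. Two such distributions can be mutually singular however close their generators are, so the error is measured in a Wasserstein distance. The empirical measure attains the rate $n^{-1/d}$ for every $D$, but it gains nothing from smoothness. Known estimators that do gain either require the support to be a regular manifold, or search over a cover of the generator class whose log-cardinality grows linearly with $D$. We show that the optimal rate requires neither regularity of the support nor a bound on $D$.

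### 1.1 Related Work

Optimal rates are well understood under regularity conditions. For densities on the cube that have smoothness $\beta-1$ and are bounded below, Niles-Weed and Berthet (2022) obtained the rate
$$r_n:=n^{-\beta/(2\beta+d-2)}$$
in every $W_p$. They also showed that the rate can deteriorate for $p>1$ without the lower bound. Divol (2022) extended the positive result to unknown manifolds with reach and density bounded below, and Tang and Yang (2023) treated Hölder adversarial losses on manifolds. Azangulov, Deligiannidis and Rousseau (2024) studied the role of $D$ for diffusion models on regular manifolds and obtained Wasserstein bounds with a factor $\sqrt D$.

The model with an arbitrary smooth generator was analyzed by Schreuder, Brunel and Dalalyan (2021), whose $W_1$ rate is $n^{-1/d}$. Chae (2022) obtained $n^{-\beta/(2\beta+d)}$ up to logarithms, together with a lower bound of order $r_n$. The closest result to ours is Theorem 4.1 of Stéphanovitch, Aamari and Levrard (2024). For periodic generators, it bounds the $W_1$ risk of an adversarial estimator by $C(\log n)^{C_2}r_n$, with constants that are allowed to depend on $D$. Their analysis applies to integral probability metrics, a family that does not include $W_p$ for $p>1$. These results leave three questions open: whether the logarithms are needed, how the risk depends on $D$, and whether $r_n$ is attainable in $W_2$.

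Our method draws on several earlier ideas. Bounding risk through metric entropy and mutual information follows Yang and Barron (1999). Splitting a Wasserstein error into a reconstruction term and a latent term appears, for a single decoder, in Patrini et al. (2019) and in Chong and Feng (2026, Theorems 2.1 and 2.3). We use the random projections of Johnson and Lindenstrauss (1984), and the observation of Indyk and Naor (2007) that distances from one point can be preserved in far fewer dimensions than all pairwise distances. We also use the density nets of Chan, Dinitz and Gupta (2006).

### 1.2 Contributions

Our contributions are as follows. (1) The minimax $W_1$ risk has exact order $r_n$, uniformly over $D\ge d$. (2) For $1<p<2d/(d-2)$, the minimax $W_p$ risk lies between $r_n$ and $(D\wedge\log n)^\kappa r_n$, up to constants, for an explicit $\kappa<1/2$. (3) For $p>2d/(d-2)$, the rate saturates at $n^{-1/d-1/p}$ as $\beta\to\infty$. No such saturation occurs in the regular models above. (4) For any class of uniformly Lipschitz generators whose laws have $\varepsilon$-entropy $H$, the $W_2$ risk is $O(\varepsilon+H^{1/2-1/d}n^{-1/2})$.

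Section 2 introduces the comparison of two generators in latent space. Section 3 states the risk bounds, and Section 4 discusses what remains open. All proofs are in the supplementary material.

### 1.3 Notations

Throughout, $d\ge3$, $n\ge3$, $\beta>1$ and $1\le p<\infty$. We write $\lambda$ for the uniform law on $[0,1]^d$, $\|\cdot\|$ for the Euclidean norm, and $B(y,t)$ for a closed ball. The pushforward of $\mu$ by $g$ is $g_\#\mu$, and $P_g=g_\#\lambda$. The distance $W_p(\mu,\mu')$ is the infimum of $(\mathbb E\|Y-Y'\|^p)^{1/p}$ over couplings of $\mu$ and $\mu'$. We use KL, TV and Ent for relative entropy, total variation and Shannon entropy.

A number $h=2^{-j}$ with integer $j\ge0$ is called dyadic. The partition of $[0,1]^d$ into cubes of side $h$ is $\mathcal Q_h$, and $x_Q$ is the lower corner of a cube $Q$. We call $\nu$ *admissible* for $p$ if
$$0<\nu\le\tfrac12-\tfrac1d\quad\text{and}\quad\nu<\tfrac1p .$$
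The value $\nu=1/2-1/d$ is admissible exactly when $p<p^*:=2d/(d-2)$. The constants $C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $d,\beta,p$ and on the other exponents named in a statement. They never depend on $n$ or $D$.

## 2 Comparing Two Explanations of a Sample

Let $\mathcal G$ be a class of $L$-Lipschitz maps from $[0,1]^d$ to the unit ball of $\mathbb R^D$. We observe $Y_i=g(U_i)$ for $i\le n$, where $g\in\mathcal G$ is unknown and the unobserved $U_i$ are independent with law $\lambda$. The minimax risk is
$$\mathcal R_p(\mathcal G)=\inf_{\widehat P}\sup_{g\in\mathcal G}\mathbb E\,W_p(\widehat P,P_g).$$

**Definition 2.1 (Hölder Generators).** Let $k=\lceil\beta\rceil-1$. The class $\mathcal G_\beta$ consists of all $g\in C^k([0,1]^d,\mathbb R^D)$ such that, for all $u$ and $v$,
$$\|\partial^\alpha g(u)\|\le1\quad(|\alpha|\le k),\qquad \|\partial^\alpha g(u)-\partial^\alpha g(v)\|\le\|u-v\|^{\beta-k}\quad(|\alpha|=k).$$

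These maps are $\sqrt d$-Lipschitz. For dyadic $h$, let $g_h$ equal the degree-$k$ Taylor polynomial of $g$ at $x_Q$ on each $Q\in\mathcal Q_h$. Then $\sup_u\|g(u)-g_h(u)\|\lesssim h^\beta$. On each cube, $g_h$ takes values in a linear subspace of dimension at most $K=\binom{d+k}{k}$.

### 2.1 Matched pairs

Fix $\eta>0$ and a Borel rounding map $y\mapsto[y]$ from the unit ball to a finite subset of it, with $\|[y]-y\|\le\eta$.

**Definition 2.2 (Matched Pair).** A matched pair is a random element $(g,U,g',U')$ with three properties. The generators $g,g'$ take finitely many values in $\mathcal G$. The vector $U\sim\lambda^{\otimes n}$ is independent of $g$, and $U'\sim\lambda^{\otimes n}$ is independent of $g'$. Finally, almost surely,
$$\bar Y_i:=[g(U_i)]=[g'(U_i')],\qquad i\le n .$$

**Proposition 2.1 (Reduction to Matched Pairs).** For every $\eta>0$,
$$\mathcal R_p(\mathcal G)\le\eta+\sup_{\text{matched pairs}}\big(\mathbb E\,W_p^p(P_g,P_{g'})\big)^{1/p}.$$

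It therefore suffices to compare the two generators of a matched pair. Let $\gamma$ be any probability measure on $[0,1]^d\times[0,1]^d$, with marginals $\pi$ and $\pi'$. The triangle inequality through $g_\#\pi$ and $g'_\#\pi'$ gives
$$W_p(P_g,P_{g'})\le\Big(\int\|g(u)-g'(u')\|^p\,d\gamma\Big)^{1/p}+L\,W_p(\pi,\lambda)+L\,W_p(\pi',\lambda).\tag{1}$$

If $\gamma$ is the empirical law of the pairs $(U_i,U_i')$, the first term is negligible and the other two have order $n^{-1/d}$. To improve on this, we average that empirical law conditionally on a short description of the two generators. The next theorem quantifies the gain.

**Theorem 2.2 (The Latent Law after Conditioning).** Let $U\sim\lambda^{\otimes n}$, and let $Z$ be any discrete random variable on the same space with $\mathrm{Ent}(Z)\le H$, where $H\ge1$. Put $\pi=n^{-1}\sum_i\mathbb P(U_i\in\cdot\mid Z)$. Then $\mathbb E\,\mathrm{KL}(\pi\|\lambda)\le H/n$, and for every admissible $\nu$,
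$$\big(\mathbb E\,W_p^p(\pi,\lambda)\big)^{1/p}\lesssim n^{-1/d}(H/n)^\nu .$$

At coarse scales, $\pi$ fluctuates no more than the empirical measure does. At fine scales, its fluctuations are limited by the information in $Z$.

### 2.2 The latent coupling

Describing a generator to accuracy $h^\beta$ costs entropy of order $Dh^{-d}$. We reduce this cost by describing only a projection of it.

> **Framework 1: Latent coupling**
>
> *Input:* a matched pair in $\mathcal G_\beta$, a dyadic $h$ with $\eta\le h^\beta$, and an $m\times D$ matrix $\Pi$. Either $\Pi$ is the identity, or it is independent of the pair and has independent $N(0,1/m)$ entries.
>
> 1. Round the polynomial coefficients of $\Pi g_h$ and $\Pi g_h'$, as specified in Section A.3. Call the resulting maps $\theta$ and $\theta'$.
> 2. Set $\gamma=n^{-1}\sum_i\mathbb P\big((U_i,U_i')\in\cdot\mid\theta,\theta'\big)$.

**Proposition 2.3 (Properties of the Coupling).** Let $\Delta(u,u')=h^\beta+\|\Pi(g_h(u)-g'_h(u'))\|$. Then, for every $q\ge1$,
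$$\mathrm{Ent}(\theta,\theta')\lesssim mh^{-d},\qquad \mathbb E\int\Delta^q\,d\gamma\lesssim h^{\beta q}.$$
The constants do not depend on $m$ or $h$.

The projection affects only the first term of (1). The two latent terms retain the Lipschitz constants of the original generators.

## 3 Theoretical Analysis

### 3.1 General generator classes

We begin with a bound that involves no smoothness beyond the Lipschitz property.

**Theorem 3.1 (Entropy Bound).** Suppose that $\{P_g:g\in\mathcal G\}$ can be covered by at most $e^H$ balls of $W_p$-radius $\varepsilon$, where $H\ge1$. Then, for every admissible $\nu$,
$$\mathcal R_p(\mathcal G)\le4\varepsilon+CL\,n^{-1/d}(H/n)^\nu .$$

For $p<p^*$, the second term can be taken to be $CLH^{1/2-1/d}n^{-1/2}$. This improves on the familiar order $\sqrt{H/n}$ by a factor $H^{1/d}$. The theorem applies, for example, to any bounded class of Lipschitz neural networks, with no invertibility assumption.

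### 3.2 Smooth generators

Combining Framework 1 with a projection of logarithmic dimension gives a bound for every $p$.

**Theorem 3.2 (Upper Bound in $W_p$).** For every admissible $\nu$ and every $D\ge1$,
$$\mathcal R_p(\mathcal G_\beta)\lesssim\Big((D\wedge\log n)^\nu\,n^{-\nu-1/d}\Big)^{\beta/(\beta+d\nu)}.$$

For $p=1$, the factor $D\wedge\log n$ can be removed.

**Theorem 3.3 (Dimension-Free Upper Bound in $W_1$).** For every $D\ge1$, we have $\mathcal R_1(\mathcal G_\beta)\lesssim r_n$.

The proof lets the projection dimension vary with the local concentration of the data. Where few polynomial pieces of the generator meet, a projection of constant dimension separates them. Where many meet, the data are concentrated, and a Lipschitz test function is nearly determined by its values on a small set. The gain from concentration is polynomial in the number of pieces, while the cost of separating them is logarithmic.

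### 3.3 Lower bounds and the critical exponent

The first bound below is the known one (Chae, 2022), which we prove for our class for completeness. The second shows that the restriction on $p$ is necessary.

**Theorem 3.4 (Lower Bounds).** (a) If $D\ge d$, then $\mathcal R_p(\mathcal G_\beta)\gtrsim r_n$. (b) For every $D\ge1$, we have $\mathcal R_p(\mathcal G_\beta)\gtrsim n^{-1/d-1/p}$.

**Corollary 1 (Minimax Rates).** Let $D\ge d$ and $\kappa=\frac{\beta(d-2)}{d(2\beta+d-2)}<\frac12$.

(i) $\mathcal R_1(\mathcal G_\beta)\asymp r_n$.

(ii) If $1<p<p^*$, then $r_n\lesssim\mathcal R_p(\mathcal G_\beta)\lesssim(D\wedge\log n)^\kappa\,r_n$.

(iii) If $p\ge p^*$, then for every $\delta>0$,
$$n^{-(\frac1d+\frac1p)}\lesssim\mathcal R_p(\mathcal G_\beta)\lesssim n^{-(\frac1d+\frac1p)\frac{\beta p}{\beta p+d}+\delta}.$$

The upper bounds in (ii) and (iii) are Theorem 3.2 with $\nu=1/2-1/d$ and with $\nu$ close to $1/p$, respectively. When $p>p^*$, we have $1/d+1/p<1/2$, whereas the exponent of $r_n$ tends to $1/2$ as $\beta\to\infty$. Hence $r_n$ is unattainable for large $\beta$, and (iii) identifies the limiting exponent.

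**Remark (Coordinatewise normalization).** Some papers bound the Hölder norm of each coordinate of $g$ separately. That class is contained in $\sqrt D\,\mathcal G_\beta$. It also contains the generators used for Theorem 3.4(a), with their $d$ coordinates repeated $\lfloor D/d\rfloor$ times. Its minimax $W_1$ risk therefore has exact order $\sqrt D\,r_n$ for $D\ge d$.

**Remark (Periodic generators).** All upper bounds apply to periodic generators, which form a subclass. The construction for Theorem 3.4(b) uses the corners of the cube. For even $d$, Section A.8 also gives the lower bound $n^{-2/d-1/p}$ for generators that are constant near the boundary. Thus, for even $d\ge6$, the rate $r_n$ fails in the periodic model as well when $p>2d/(d-4)$ and $\beta$ is large.

## 4 Discussions

A smooth generator can be learned in $W_1$ at the same rate as a smooth positive density in the latent dimension. Singularities of the generator and the size of the ambient space cost only a constant factor. The exponent persists in $W_p$ up to the Sobolev exponent $2d/(d-2)$, beyond which singularities can make the problem harder.

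Several questions remain. We do not know whether the factor $(D\wedge\log n)^\kappa$ is needed for $1<p<p^*$ when $D$ grows. For $p>p^*$ and finite $\beta$, our upper and lower exponents do not match. Finally, the results are information-theoretic. The estimator behind Proposition 2.1 solves a convex program of exponential size, and we make no claim about efficient computation.

# Supplementary Material

Section A contains the proofs, and Section B states the standard results that they use. Since all risks are at most 2, we may assume in Theorems 3.2 and 3.3 that $n$ exceeds a constant. In those two proofs we take $\eta=n^{-\beta}$.

## A Proofs of Main Results

### A.1 Proof of Proposition 2.1

Write $R$ for the right-hand side. The probability measures on the unit ball form a compact set in $W_p$, so $\{P_g\}$ has a finite $\eta$-net $\mathcal A$. A *rule* is a Markov kernel $w$ from the finite set of rounded samples to $\mathcal A$. Its risk is
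$$\ell(w,g)=\mathbb E_g\sum_{\mu\in\mathcal A}w(\mu\mid\bar Y)\,W_p^p(\mu,P_g).$$
The rules form a compact polytope, and $\ell$ is linear in $w$.

Take a finitely supported prior on $\mathcal G$. Draw $g$ from it and, independently, $U\sim\lambda^{\otimes n}$. Given $\bar Y$, draw a conditionally independent copy $(g',U')$ of $(g,U)$. This is a matched pair. The rule that reports a net point nearest to $P_{g'}$ has Bayes risk at most $R^p$, by Minkowski's inequality.

By von Neumann's minimax theorem, any finitely many of the closed sets $\{w:\ell(w,g)\le R^p\}$ therefore have a common point. By compactness, all of them have a common point $w$. Since $W_p^p$ is convex under mixtures, the estimator $\widehat P=\sum_\mu w(\mu\mid\bar Y)\mu$ satisfies $\mathbb E_gW_p^p(\widehat P,P_g)\le R^p$ for every $g$. ∎

### A.2 Proof of Theorem 2.2

Convexity of relative entropy and independence of the $U_i$ give
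$$\mathbb E\,\mathrm{KL}(\pi\|\lambda)\le\frac1n\sum_iI(U_i;Z)\le\frac{I(U;Z)}n\le\frac Hn,$$
where $I$ denotes mutual information. For the second claim we may assume $p\ge2$, since every admissible $\nu$ is admissible for $p=2$.

For dyadic $t$, let $f_t$ be the density equal to $\pi(Q)/t^d$ on each $Q\in\mathcal Q_t$. Let $t_*$ be the dyadic number in $[n^{-1/d},2n^{-1/d})$.

**Scales below $t_*$.** For $Q\in\mathcal Q_{t_*}$, let $\pi_Q$ and $\lambda_Q$ be the conditional laws on $Q$. By Lemma B.1 and scaling,
$$W_p^p(\pi_Q,\lambda_Q)\le(\sqrt d\,t_*)^{p-2}W_2^2(\pi_Q,\lambda_Q)\lesssim t_*^p\,\mathrm{KL}(\pi_Q\|\lambda_Q).$$
The chain rule gives $\sum_Q\pi(Q)\mathrm{KL}(\pi_Q\|\lambda_Q)\le\mathrm{KL}(\pi\|\lambda)$. We also have the trivial bound $W_p(\pi,f_{t_*}\lambda)\le\sqrt d\,t_*$. Hence
$$\big(\mathbb EW_p^p(\pi,f_{t_*}\lambda)\big)^{1/p}\lesssim n^{-1/d}(1\wedge H/n)^{1/p}\le n^{-1/d}(H/n)^\nu.\tag{2}$$

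**Scales above $t_*$.** The function $\xi=f_t-f_{2t}$ has mean zero on each $Q\in\mathcal Q_{2t}$ and is constant on the $2^d$ children of $Q$. On $Q$, let $A_i$ denote averaging over the first $i$ coordinates, so that $A_0\xi=\xi$ and $A_d\xi=0$. Let $V_i$ be the primitive of $A_{i-1}\xi-A_i\xi$ in the $i$th coordinate, starting from the lower face.

Then $V_i$ vanishes on both faces orthogonal to $e_i$. The field $V=(V_1,\dots,V_d)$, extended by zero, therefore has distributional divergence $\xi\mathbf 1_Q$. Moreover $\|V\|\lesssim t\max_Q|\xi|$, so $\|V\|_{L^p(Q)}\lesssim t\|\xi\|_{L^p(Q)}$. Summing these fields over cubes and scales and applying Lemma B.2, we obtain
$$W_p(f_{t_*}\lambda,\lambda)\lesssim\sum_{\text{dyadic }t\ge t_*}t\,\|f_t-1\|_{L^p(\lambda)}.\tag{3}$$

Fix $t\ge t_*$. Put $X=|f_t-1|$ and $\sigma=(nt^d)^{-1/2}\le1$, and let $\bar{\mathbb E}$ denote integration against $\mathbb P\otimes\lambda$. The function $f_t$ is a conditional expectation of the empirical histogram. Jensen's inequality and Lemma B.3 therefore give
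$$\bar{\mathbb E}X^q\lesssim\sigma^q\qquad(q\ge1).$$
The inequality $x\log x-x+1\ge(x-1)^2/(2(1\vee x))$ gives
$$\bar{\mathbb E}\frac{X^2}{1+X}\le2\,\mathbb E\,\mathrm{KL}(f_t\lambda\|\lambda)\le\frac{2H}n .$$
For $0<\vartheta<1$, write
$$X^p=\Big(\frac{X^2}{1+X}\Big)^\vartheta\,X^{p-2\vartheta}(1+X)^\vartheta .$$
Hölder's inequality and the two preceding bounds yield $\bar{\mathbb E}X^p\lesssim(H/n)^\vartheta\sigma^{p-2\vartheta}$. Thus, for any $0<\nu'<1/p$,
$$t\,(\bar{\mathbb E}X^p)^{1/p}\lesssim n^{-1/2}\,t^{1-d/2}\min\{1,(Ht^d)^{\nu'}\}.\tag{4}$$

If $\nu<1/2-1/d$, take $\nu'=\nu$. Then $1-d/2+d\nu<0$, and the sum of (4) over $t\ge t_*$ is at most
$$Cn^{-1/2}H^\nu t_*^{1-d/2+d\nu}\asymp n^{-1/d}(H/n)^\nu.$$
If $\nu=1/2-1/d$, take $\nu'\in(\nu,1/p)$. The terms (4) then decay geometrically on both sides of $t=H^{-1/d}$. Their sum is at most $Cn^{-1/2}H^{1/2-1/d}=Cn^{-1/d}(H/n)^\nu$. In both cases, (2), (3) and Minkowski's inequality finish the proof. ∎

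### A.3 Proof of Proposition 2.3

Both choices of $\Pi$ satisfy $\mathbb E\|\Pi v\|^q\lesssim\|v\|^q$ for fixed $v$, uniformly in $m$. For a dyadic cube $Q$ of side $t\ge h$ and $|\alpha|\le k$, define
$$a_{Q,\alpha}=t^{|\alpha|-\beta}\,\partial^\alpha g(x_Q)/\alpha!,\qquad z_{Q,\alpha}=\lfloor\sqrt m\,\Pi a_{Q,\alpha}\rfloor\in\mathbb Z^m,$$
with the floor taken coordinatewise. On $Q\in\mathcal Q_h$, set
$$\theta(u)=h^\beta m^{-1/2}\sum_{|\alpha|\le k}z_{Q,\alpha}\big((u-x_Q)/h\big)^\alpha .$$
Define $\theta'$ from $g'$ in the same way. Then
$$\sup_u\|\theta(u)-\Pi g_h(u)\|\le Kh^\beta,\qquad\sup_u\|\theta'(u)-\Pi g'_h(u)\|\le Kh^\beta.\tag{5}$$

**Bounding the entropy.** Let $\widetilde Q$ be the parent of $Q$. Taylor's theorem for $\partial^\alpha g$ gives
$$a_{Q,\alpha}=\sum_{|\alpha'|\le k}T^Q_{\alpha\alpha'}\,a_{\widetilde Q,\alpha'}+v_{Q,\alpha},$$
where the scalars $T^Q_{\alpha\alpha'}$ are deterministic, $|T^Q_{\alpha\alpha'}|\le C$ and $\|v_{Q,\alpha}\|\le C$. Hence the integer vector
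$$w_{Q,\alpha}=z_{Q,\alpha}-\Big\lfloor\sum_{\alpha'}T^Q_{\alpha\alpha'}z_{\widetilde Q,\alpha'}\Big\rfloor$$
satisfies $\|w_{Q,\alpha}\|_1\le Cm+m\|\Pi v_{Q,\alpha}\|$, and so $\mathbb E\|w_{Q,\alpha}\|_1\lesssim m$. For the unit cube, put $w_{Q,\alpha}=z_{Q,\alpha}$, which satisfies the same bound.

For any random $w\in\mathbb Z^m$, Gibbs' inequality with the mass function $3^{-m}2^{-\|z\|_1}$ gives
$$\mathrm{Ent}(w)\le m\log3+(\log2)\,\mathbb E\|w\|_1.$$
There are at most $2Kh^{-d}$ vectors $w_{Q,\alpha}$, and together they determine $\theta$. Thus $\mathrm{Ent}(\theta)\lesssim mh^{-d}$, and likewise for $\theta'$.

**Bounding the moments.** By the definition of $\gamma$,
$$\mathbb E\int\|\theta(u)-\theta'(u')\|^q\,d\gamma=\frac1n\sum_i\mathbb E\|\theta(U_i)-\theta'(U_i')\|^q .$$
The vector $g_h(U_i)-g'_h(U_i')$ is independent of $\Pi$ and has norm at most $Ch^\beta+2\eta\lesssim h^\beta$. By (5), the right-hand side is $O(h^{\beta q})$. A second application of (5) gives $\Delta(u,u')\le(2K+1)h^\beta+\|\theta(u)-\theta'(u')\|$, which proves the claim. ∎

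### A.4 Distortion of the projection

For $Q,Q'\in\mathcal Q_h$, let $E_{Q,Q'}$ be the span of $g_h(Q)\cup g'_h(Q')$. It has dimension at most $2K$. Let $\Lambda_{Q,Q'}$ be the least number $\Lambda\ge1$ such that $\|v\|\le\Lambda\|\Pi v\|$ on $E_{Q,Q'}$. Then
$$\|g(u)-g'(u')\|\lesssim\Lambda_{Q,Q'}\,\Delta(u,u'),\qquad u\in Q,\ u'\in Q'.\tag{6}$$

**Lemma A.1.** Let $\Pi$ be Gaussian, $q\ge1$ and $m\ge4K\vee4q$. Conditionally on the matched pair, the maximum of any fixed collection of at most $2^m$ of the variables $\Lambda_{Q,Q'}$ has $q$th moment at most $2(20K)^q$.

**Proof.** Write the restriction of $\Pi$ to $E_{Q,Q'}$ in an orthonormal basis as an $m\times s$ matrix $G$. We may assume $1\le s\le2K$. We have
$$\sigma_{\min}(G)^{-2}\le\operatorname{tr}(G^\top G)^{-1}=\sum_{i\le s}\delta_i^{-2},$$
where $\delta_i$ is the distance from column $i$ to the span of the other columns. Each $m\delta_i^2$ is chi-squared with $l=m-s+1\ge m/2$ degrees of freedom. The Chernoff bound $\mathbb P(\chi^2_l\le yl)\le(ey)^{l/2}$ gives, for $x\ge5K$,
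$$\mathbb P(\Lambda_{Q,Q'}>x)\le2K(4eK/x^2)^{m/4}\le(5K/x)^{m/2}.$$
By a union bound, the maximum exceeds $20Ky$ with probability at most $y^{-m/2}\le y^{-2q}$ for $y\ge1$. Integrating this tail proves the lemma. ∎

### A.5 Proof of Theorem 3.1

Take a matched pair. Let $\mu$ and $\mu'$ be centers of the cover within $\varepsilon$ of $P_g$ and $P_{g'}$, chosen as functions of $g$ and $g'$. Let $\bar P_n$ be the empirical law of the $\bar Y_i$, and put $M=\mathbb E[\bar P_n\mid\mu,\mu']$.

The measure $\mathbb E[\bar P_n\mid g,\mu']$ is the image of $\pi=n^{-1}\sum_i\mathbb P(U_i\in\cdot\mid g,\mu')$ under $u\mapsto[g(u)]$. Its distance from $\mu$ is therefore at most $\eta+LW_p(\pi,\lambda)+\varepsilon$.

Conditionally on $g$, the vector $U$ has law $\lambda^{\otimes n}$, and $\mu'$ has entropy at most $H$. So Theorem 2.2 applies to $\pi$. Since $M$ is the conditional average of $\mathbb E[\bar P_n\mid g,\mu']$ given $(\mu,\mu')$, convexity gives
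$$\big(\mathbb EW_p^p(M,\mu)\big)^{1/p}\le\eta+\varepsilon+CLn^{-1/d}(H/n)^\nu .$$
The same bound holds for $W_p(M,\mu')$. Apply the triangle inequality along $P_g,\mu,M,\mu',P_{g'}$, use Proposition 2.1, and let $\eta\to0$. ∎

### A.6 Proof of Theorem 3.2

Let $m_1=\lceil4K\vee8p\vee2\log_2n\rceil$ and $m=D\wedge m_1$, so that $m\lesssim D\wedge\log n$. Use the identity in Framework 1 if $D\le m_1$, and a Gaussian matrix otherwise. Let $h$ be the smallest dyadic number that is at least
$$\big(m^\nu n^{-\nu-1/d}\big)^{1/(\beta+d\nu)}.$$
Then $h\ge n^{-1/d}$, so there are at most $n^2\le2^{m_1}$ pairs of cubes. Let $\Lambda_*$ be the largest $\Lambda_{Q,Q'}$. For the identity, $\Lambda_*=1$. For the Gaussian matrix, Lemma A.1 gives $\mathbb E\Lambda_*^{2p}\lesssim1$.

By (6), the Cauchy–Schwarz inequality and Proposition 2.3,
$$\mathbb E\int\|g(u)-g'(u')\|^p\,d\gamma\lesssim h^{\beta p}.$$
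Now apply (1), and Theorem 2.2 with $Z=(\theta,\theta')$:
$$\big(\mathbb EW_p^p(P_g,P_{g'})\big)^{1/p}\lesssim h^\beta+n^{-1/d}(mh^{-d}/n)^\nu\lesssim h^\beta .$$
Proposition 2.1 completes the proof. ∎

### A.7 Proof of Theorem 3.3

By discarding one observation, we may assume that $n$ is even. Take a matched pair. By Proposition 2.1 and Kantorovich–Rubinstein duality, it suffices to show that
$$\mathbb E\sup_f\Big|\int f\,d(P_g-P_{g'})\Big|\lesssim r_n,$$
where $f$ ranges over 1-Lipschitz functions on $\mathbb R^D$ with $f(0)=0$.

Let $h$ be the smallest dyadic number that is at least $n^{-1/(2\beta+d-2)}$. Set
$$b=\frac{\beta-1}{2\beta+d-2},\qquad J=\Big\lfloor\frac bd\log_2n\Big\rfloor,\qquad t_j=2^{-j}h .$$
For large $n$ we have $J\ge1$, and
$$h^\beta\asymp h^{1-d/2}n^{-1/2}\asymp r_n,\qquad nt_J^d\ge n^b,\qquad h^\beta/t_J\lesssim n^{-2b/3}.\tag{7}$$

**Step 1: A density net.** Let $\rho(y)$ be the least radius for which $B(y,\rho(y))$ contains at least $nh^d/4$ of the points $\bar Y_1,\dots,\bar Y_{n/2}$, counted with multiplicity. The function $\rho$ is 1-Lipschitz.

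Visit these points in increasing order of $\rho$. Keep a point $y$ if $B(y,\rho(y))$ is disjoint from the balls of the points already kept. The resulting set $S$ has at most $2h^{-d}$ elements, and every visited point $y$ is within $2\rho(y)$ of $S$. An arbitrary $x$ is within $\rho(x)$ of some visited point $y$, and then $\rho(y)\le2\rho(x)$. Hence
$$\operatorname{dist}(x,S)\le5\rho(x)\qquad\text{for all }x\in\mathbb R^D.$$

Define $f_S(y)=\min_{x\in S}\{f(x)+\|y-x\|\}$. This function is 1-Lipschitz and agrees with $f$ on $S$. The remainder $f-f_S$ is therefore 2-Lipschitz and satisfies $|f-f_S|\le10\rho$.

**Step 2: Bounding the contribution of $f_S$.** Condition on $g,U_1,\dots,U_{n/2}$. This fixes $S$ and leaves the other $U_i$ independent and uniform. Let $N(t)$ be the sup-norm covering number of the class $\{f_S\circ g\}$. Its members are $\sqrt d$-Lipschitz and bounded by 3, so $\log N(t)\lesssim t^{-d}$ by Lemma B.4.

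For $t<h$ there is a better bound. Every point of $S$ is within $\eta$ of the range of $g$. Among the functions $f$ for which $f_S\circ g$ lies in one ball of radius $h$, each value $f(x)$ with $x\in S$ therefore ranges over an interval of length at most $4h$. Since $\|f_S-\tilde f_S\|_\infty\le\max_S|f-\tilde f|$, we get
$$\log N(t)\lesssim h^{-d}\log(5h/t).$$
As $d\ge3$, the entropy integral in Lemma B.4 is $O(h^{1-d/2})$. Thus
$$\mathbb E\sup_f\Big|\int f_S\,dP_g-\frac2n\sum_{i>n/2}f_S(g(U_i))\Big|\lesssim r_n .$$

The set $S$ is also a function of $g',U_1',\dots,U'_{n/2}$, so the same bound holds for $g'$. The two empirical means differ by at most $2\eta$. Consequently,
$$\mathbb E\sup_f\Big|\int f_S\,d(P_g-P_{g'})\Big|\lesssim r_n.\tag{8}$$

**Step 3: Counting nearby pieces.** Let $\Omega$ be the event that every dyadic cube of side $t\ge t_J$ contains at least $nt^d/4$ of $U_1,\dots,U_{n/2}$, and at least $nt^d/4$ of $U'_1,\dots,U'_{n/2}$. It suffices to check $t=t_J$. Chernoff's bound and (7) give $\mathbb P(\Omega^c)\le2n\exp(-n^b/16)$. Since $W_1\le2$, the event $\Omega^c$ contributes $O(r_n)$ to the expectation.

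If $u$ and $U_i$ lie in one cube of side $t\ge t_J$, then $\|g(u)-\bar Y_i\|\le(d+1)t$. The same holds for $g'$. On $\Omega$, it follows that $\rho\le(d+1)h$ on the ranges of $g$ and $g'$.

For $1\le j\le J$, let $h_j=2^{-\lceil j/d\rceil}h$, so that $h_j\ge t_j$. We claim that on $\Omega$,
$$\rho(y)>(d+2)t_j\quad\Longrightarrow\quad\#\{Q'\in\mathcal Q_{h_j}:g'(Q')\cap B(y,t_j)\ne\emptyset\}<2^{jd}.\tag{9}$$
Indeed, each such $Q'$ contains a dyadic cube of side $t_j$ whose image meets $B(y,t_j)$. That cube contributes at least $nt_j^d/4$ rounded observations to $B(y,(d+2)t_j)$. If there were $2^{jd}$ such cubes, this ball would contain at least $nh^d/4$ observations, contrary to the definition of $\rho(y)$. The same claim holds for $g$.

**Step 4: Decomposing the remainder.** For $0\le j<J$, put
$$\chi_j=1\wedge\Big(\frac{\rho}{(d+2)t_j}-1\Big)_+ ,$$
and put $\chi_J=1$. For $1\le j\le J$, let $F_j=(f-f_S)(\chi_j-\chi_{j-1})$. On $\Omega$, the function $\chi_0$ vanishes on both ranges, so $f-f_S=\sum_jF_j$ there.

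The factor $\chi_j-\chi_{j-1}$ is bounded by 1, is $(C/t_j)$-Lipschitz, and vanishes where $\rho\ge4(d+2)t_j$. We may therefore truncate $f-f_S$ at $\pm40(d+2)t_j$ without changing $F_j$. It follows that
$$\|F_j\|_\infty\lesssim t_j,\qquad\operatorname{Lip}(F_j)\lesssim1.$$
For $j<J$, the function $F_j$ also vanishes where $\rho\le(d+2)t_j$.

**Step 5: Bounding the contribution of $F_j$.** Let $q=\lceil3/b\rceil$ and $m_0=\lceil4K\vee8q\vee(2d/b)\rceil$. Fix $j$, and run Framework 1 at scale $h_j$ with a Gaussian matrix having $m=m_0j$ rows. Let $\gamma$ be the resulting coupling, with marginals $\pi$ and $\pi'$. Proposition 2.3, Theorem 2.2 and Pinsker's inequality give
$$t_j\,\mathbb E\big[\mathrm{TV}(\pi,\lambda)+\mathrm{TV}(\pi',\lambda)\big]\lesssim t_j\sqrt{j\,2^jh^{-d}/n}\lesssim\sqrt j\,2^{-j/2}r_n.\tag{10}$$

For $j<J$, let $A=\{u:\rho(g(u))>(d+2)t_j\}$. For $j=J$, let $A=[0,1]^d$. Define $A'$ from $g'$ in the same way, and put
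$$T=\int\mathbf 1_A(u)\,\big(t_j\wedge\|g(u)-g'(u')\|\big)\,d\gamma .$$
Define $T'$ with $\mathbf 1_{A'}(u')$ in place of $\mathbf 1_A(u)$. By Step 4, simultaneously for all $f$,
$$\Big|\int F_j\,d(P_g-P_{g'})\Big|\lesssim t_j\big[\mathrm{TV}(\pi,\lambda)+\mathrm{TV}(\pi',\lambda)\big]+T+T'.\tag{11}$$
By symmetry, it remains to bound $T$.

On $\Omega$, for $u\in A\cap Q$ with $Q\in\mathcal Q_{h_j}$, let $\Lambda(u)$ be the maximum of $\Lambda_{Q,Q'}$ over the cubes $Q'$ for which $g'(Q')$ meets $B(g(u),t_j)$. Set $\Lambda(u)=0$ if there is no such cube, if $u\notin A$, or if $\Omega$ fails. For $j<J$, the maximum has at most $2^{jd}\le2^m$ terms, by (9). For $j=J$, it has at most $h_J^{-d}\le n\le2^{2Jd/b}\le2^m$ terms. In either case the collection is determined by the matched pair. Lemma A.1 gives $\mathbb E\Lambda(u)^2\lesssim1$ for every $u$.

Let $\tilde\gamma$ be $\gamma$ multiplied by $1\wedge\big(\frac{d\pi}{d\lambda}(u)\big)^{-1}$. Its first marginal is at most $\lambda$, and $\gamma-\tilde\gamma$ has mass $\mathrm{TV}(\pi,\lambda)$. By (6), on $\Omega$,
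$$T\lesssim t_j\mathrm{TV}(\pi,\lambda)+\int\Lambda(u)\Delta(u,u')\,d\tilde\gamma+t_j\,\gamma\{\|g(u)-g'(u')\|>t_j\}.$$
The first term is covered by (10). The expectation of the second is at most
$$\Big(\mathbb E\int\Lambda^2\,d\lambda\Big)^{1/2}\Big(\mathbb E\int\Delta^2\,d\gamma\Big)^{1/2}\lesssim h_j^\beta\lesssim2^{-j\beta/d}r_n.$$

For the third term, let $\Lambda_*$ be the maximum of $\Lambda_{Q,Q'}$ over all pairs of cubes, of which there are at most $n^2$. Applying Lemma A.1 to each pair separately gives $\mathbb E\Lambda_*^{2q}\lesssim n^2$. By (6), Markov's inequality, the Cauchy–Schwarz inequality and (7),
$$\mathbb E\,\gamma\{\|g(u)-g'(u')\|>t_j\}\lesssim t_j^{-q}\,(\mathbb E\Lambda_*^{2q})^{1/2}\Big(\mathbb E\int\Delta^{2q}d\gamma\Big)^{1/2}\lesssim n\Big(\frac{h^\beta}{t_J}\Big)^q\lesssim\frac1n .$$

**Combining the bounds.** Summing (11) over $j$ gives
$$\mathbb E\,\mathbf 1_\Omega\sup_f\Big|\int(f-f_S)\,d(P_g-P_{g'})\Big|\lesssim\sum_{j\ge1}\Big(\sqrt j\,2^{-j/2}r_n+2^{-j\beta/d}r_n+\frac{t_j}n\Big)\lesssim r_n .$$
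Together with (8), this proves the theorem. ∎

### A.8 Proof of Theorem 3.4

**Part (a).** Since $W_p\ge W_1$, take $p=1$. Let $h$ be as in Section A.7. Fix a nonzero smooth function $\phi\ge0$ supported in $[1/3,2/3]^d$. For $\omega\in\{0,1\}^{\mathcal Q_h}$, define
$$T_\omega(u)=u+ah^\beta\sum_Q\omega_Q\,\phi\big((u-x_Q)/h\big)e_1 .$$
For small constants $a,c>0$, the map $g_\omega=cT_\omega$, padded with zeros, belongs to $\mathcal G_\beta$.

The map $T_\omega$ sends each cube diffeomorphically onto itself, and $T_\omega(U_1)$ has density $1+O(ah^{\beta-1})$. If $\omega$ and $\omega'$ differ in one entry, then
$$\mathrm{KL}(P_{g_\omega}\|P_{g_{\omega'}})\lesssim a^2h^{2\beta-2+d}\lesssim a^2/n.$$
For small $a$, the two sample laws are therefore within total variation $1/2$.

Fix a Lipschitz function $\psi$ supported in $[0,1]^d$ with $\psi(x)=x_1$ on $[1/4,3/4]^d$. For any $\omega,\omega'$, the function
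$$f(x)=h\sum_Q(\omega_Q-\omega'_Q)\,\psi\big((x-x_Q)/h\big)$$
is $C$-Lipschitz. If $a\|\phi\|_\infty\le1/12$, then
$$\int(f\circ T_\omega-f\circ T_{\omega'})\,d\lambda=ah^{\beta+d}\,\|\omega-\omega'\|_1\int\phi .$$
Hence $W_1(P_{g_\omega},P_{g_{\omega'}})\gtrsim h^{\beta+d}\|\omega-\omega'\|_1$. Lemma B.5 gives the lower bound $h^\beta\asymp r_n$.

**Part (b).** Fix a smooth nonincreasing function $\chi$ equal to 1 on $(-\infty,1/8]$ and to 0 on $[1/5,\infty)$. For $0\le a\le1/8$, let $G_a$ be the inverse of $y\mapsto y-a\chi(y)$. Each derivative of $G_a$ is bounded uniformly in $a$. Moreover, $G_a(0)=a$, and $G_a(t)=t$ for $t\ge1/5$. Also fix a smooth nondecreasing function $\Psi$ that equals the identity on $(-\infty,1/4]$ and is constant on $[1/3,\infty)$.

For a vertex $v$ of the cube, the function $\tau_v(u)=\sum_i|u_i-v_i|$ is affine on the cube. The $2^d$ regions $\{\tau_v<1/2\}$ are disjoint. Given offsets $a_v\in[0,1/8]$, let $w=G_{a_v}\circ\tau_v$ on the region of $v$, and let $w=1/2$ elsewhere. For a small constant $c$, the map $g=c\,\Psi(w)e_1$ is smooth and belongs to $\mathcal G_\beta$. For $y<1/2$,
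$$\lambda\{w\le y\}=\frac1{d!}\sum_v\big(y-a_v\chi(y)\big)_+^d.\tag{12}$$

Let $0<s\le1/(8d+8)$. Construct $w$ by using the offset $js$ at $\binom{d+1}j$ vertices for each even $j\in\{0,\dots,d+1\}$. Construct $w'$ in the same way with odd $j$. Each choice uses exactly $2^d$ vertices. Let $g$ and $g'$ be the resulting generators.

For every polynomial $R$ of degree at most $d$, we have $\sum_j(-1)^j\binom{d+1}jR(j)=0$. By (12), the distribution functions of $w$ and $w'$ therefore agree on $[(d+1)s,\infty)$. It follows that $\mathrm{TV}(P_g,P_{g'})\lesssim s^d$.

On the other hand, $w'\ge s$ everywhere, while $\lambda\{w\le s/2\}=(s/2)^d/d!$. Hence $W_p(P_g,P_{g'})\gtrsim s^{1+d/p}$. Take $s$ to be a small multiple of $n^{-1/d}$ and apply Lemma B.5 with $M=1$. ∎

**The periodic variant.** For even $d$, replace the vertices by $2^d$ interior points and take $\tau_v(u)=C\|u-v\|^2$. Choose $C$ so that the regions $\{\tau_v<1/2\}$ are disjoint balls inside the cube. The generators are then constant near the boundary, and (12) holds with the integer exponent $d/2$ and a different constant. The same argument gives $\mathrm{TV}\lesssim s^{d/2}$ and $W_p\gtrsim s^{1+d/(2p)}$. Taking $s$ to be a small multiple of $n^{-2/d}$ yields the lower bound $n^{-2/d-1/p}$.

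## B Supporting Results

**Lemma B.1** (Talagrand, 1996). Every probability measure $\mu$ on $[0,1]^d$ satisfies $W_2^2(\mu,\lambda)\le2\,\mathrm{KL}(\mu\|\lambda)$.

The original inequality is for the standard Gaussian law. It transfers to $\lambda$ through the coordinatewise Gaussian distribution function, which is a 1-Lipschitz bijection onto the open cube.

**Lemma B.2** (Peyre, 2018; Ledoux, 2017). Let $p>1$ and let $f$ be a probability density on $[0,1]^d$. Suppose that $V\in L^p(\mathbb R^d,\mathbb R^d)$ vanishes outside the cube and has distributional divergence $(f-1)\mathbf 1_{[0,1]^d}$. Then $W_p(f\lambda,\lambda)\le p\|V\|_{L^p}$.

This form follows from Ambrosio, Gigli and Savaré (2008, Theorem 8.3.1). The densities $f_\tau=1-\tau+\tau f$ solve the continuity equation with velocity $-V/f_\tau$. The $L^p(f_\tau\lambda)$ norm of this velocity is at most $(1-\tau)^{1/p-1}\|V\|_{L^p}$, whose integral over $[0,1]$ is $p\|V\|_{L^p}$.

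**Lemma B.3** (Rosenthal, 1970). If $X$ is binomial with mean $\mu\ge1$, then $\mathbb E|X-\mu|^q\le C_q\,\mu^{q/2}$ for every $q\ge1$.

**Lemma B.4** (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.14.1). Let $\mathcal F$ be a class of $\sqrt d$-Lipschitz functions on $[0,1]^d$ bounded by 3, with sup-norm covering numbers $N(t)$. Then $\log N(t)\lesssim t^{-d}$, and for independent $U_i\sim\lambda$,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i\le n}f(U_i)-\int f\,d\lambda\Big|\lesssim\frac1{\sqrt n}\int_0^3\sqrt{1+\log N(t)}\,dt .$$

**Lemma B.5** (Assouad's lemma; Tsybakov, 2009, Theorem 2.12). Let $P_\omega$, $\omega\in\{0,1\}^M$, satisfy $W_p(P_\omega,P_{\omega'})\ge a\|\omega-\omega'\|_1$. Suppose that $\mathrm{TV}(P_\omega^{\otimes n},P_{\omega'}^{\otimes n})\le1/2$ whenever $\|\omega-\omega'\|_1=1$. Then every estimator satisfies $\max_\omega\mathbb E_\omega W_p(\widehat P,P_\omega)\ge aM/8$.
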